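# Kalman Filtering over Fading Channels: Forgetting of the Prior and the Brjuno Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Kalman filters that start from different covariances and lose the same packets stay at bounded Riemannian distance. We ask whether this distance tends to zero, for observable, noise-controllable plants without stable modes. We give an exact criterion for each loss pattern and deduce a zero–one law for $\ast$-mixing channels. If the unit-circle part of the plant is diagonalizable or has a single output, a marginally unstable plant is shown to forget along every pattern. Under the same hypothesis, and over a $\ast$-mixing channel with monotone arrival rates, an exponentially unstable plant forgets almost surely if and only if the rates are not summable. The main result treats four-dimensional plants with Jordan blocks at $e^{\pm\mathrm i\pi\theta}$. Their filters forget when no packet arrives, yet receiving packets can make them remember the prior forever. Such a pattern exists if and only if the sensor satisfies an explicit geometric condition and $\theta$ is a Brjuno number.

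## 1 Introduction

### 1.1 Background and Motivation

Since Sinopoli et al. [2], the study of Kalman filtering over lossy links has concentrated on the size of the error covariance $P_k$. Wu, Shi, Anderson and Johansson [1] examined its individual sample paths over non-stationary channels. They proved that finiteness of $\limsup\operatorname{Tr}P_k$ and of $\liminf\operatorname{Tr}P_k$ obeys zero–one laws.

Their proof uses the fact that, along any loss pattern, the Riemannian distance between two solutions of the Riccati recursion cannot increase. The prior therefore affects $P_k$ by at most a constant factor, even when $P_k$ diverges. We ask whether that factor tends to one.

Forgetting is classical under uniform detectability and stabilizability [3], and for stationary ergodic coefficients under weak observability and controllability [4]. The convergence results [5], [6] concern time-homogeneous channels, and the recent exact stability conditions of [7] concern filters without losses. These results do not cover patterns along which $P_k$ tends to infinity.

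General filtering theory suggests a positive answer whenever the state process itself forgets its initial value. For stationary signals that forget in total variation, van Handel [8] proved that the filter inherits this property if the observations are nondegenerate. The failures discussed in [9] rely on noiseless observations, weaker ergodicity or infinite dimension. We show that without stationarity, inheritance can fail in a four-dimensional linear Gaussian model.

### 1.2 Model and Contribution

We use the model of [1] and prove the following.

- The filter forgets along a pattern exactly when finitely supported paths are dense among the paths of finite energy. This gives a zero–one law over $\ast$-mixing channels (Theorem 1).
- Suppose that the unit-circle part of the plant is diagonalizable or has a single output. With spectral radius one, the filter forgets along every pattern. With a larger spectral radius, and a $\ast$-mixing channel with monotone rates $p_k$, it forgets almost surely if and only if $\sum p_k=\infty$ (Theorem 2).
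- For a four-dimensional plant with Jordan blocks at $e^{\pm\mathrm i\pi\theta}$, we determine all sensors and angles for which some pattern creates permanent memory. The condition on the angle is Brjuno's (Theorem 3).

Arithmetic has appeared in intermittent filtering through eigenvalue ratios that are roots of unity [10]. The Brjuno condition is known from the linearization of holomorphic maps [11], [12]. To our knowledge it has not appeared in filtering before.

### 1.3 Paper Organization

Section 2 states the problem. Section 3 proves the criterion and the zero–one law. Section 4 gives the explicit conditions, and Section 5 concludes.

*Notations.* Time starts at $0$, and $\nabla f_k=f_{k+1}-f_k$. We write $a\lesssim b$ for an inequality up to a constant independent of the running indices, and $a\asymp b$ when it holds both ways. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The cutoff at scale $T$ is $\chi^T_k=1-\psi(k/T-1)$. It satisfies $|\nabla^l\chi^T|\lesssim T^{-l}$.

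## 2 Kalman Filtering over Fading Channels

### 2.1 Kalman Filtering with Packet Dropouts

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. Throughout we assume:

**(A1)** $(C,A)$ is observable, $(A,Q^{1/2})$ is controllable, and every eigenvalue of $A$ has modulus at least one.

A *pattern* is a sequence $\gamma_k\in\{0,1\}$, where $\gamma_k=1$ means that $y_k$ arrives. The prediction covariance obeys
$$P_{k+1}=AP_kA^\top+Q-\gamma_kAP_kC^\top(CP_kC^\top+R)^{-1}CP_kA^\top .$$
Let $P_k^X$ be the solution with $P_0=X\ge0$. It is nondecreasing in $X$, and controllability gives $P_k^0>0$ for $k\ge n$.

### 2.2 $\ast$-mixing Fading Channels

Random patterns are independent of the plant. Where stated, we impose the channel assumptions of [1].

**(A2)** $\{\gamma_k\}$ is $\ast$-mixing. That is, $|\mathbb P(\mathcal A\cap\mathcal B)-\mathbb P(\mathcal A)\mathbb P(\mathcal B)|\le c_l\,\mathbb P(\mathcal A)\mathbb P(\mathcal B)$ for all large $l$ and all past and future events $l$ steps apart, where $c_l\to0$.

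**(A3)** The sequence $p_k=\mathbb E\gamma_k$ is monotone.

We use two consequences of (A2). Tail events have probability zero or one [1, Lemma 9]. Also, if $\sum p_k$ diverges over a set of times, then almost surely infinitely many packets arrive in that set [13, Lemma 6].

### 2.3 Problem of Interest

For positive definite matrices let $\delta(X,Y)=\big(\sum_l\log^2\lambda_l(XY^{-1})\big)^{1/2}$, where the $\lambda_l$ are the eigenvalues. By [4, Theorem 1.7], $\delta(P_k^X,P_k^Y)$ is nonincreasing for $k\ge n$.

**Definition 1.** The filter *forgets* along a pattern if $\delta(P_k^X,P_k^Y)\to0$ for all $X,Y\ge0$. Otherwise it *remembers*.

### 2.4 Discussions

Let $x_0$ be Gaussian with covariance $X>0$. Given the packets received before time $k$, the mutual information between $x_0$ and $x_k$ is $\frac12\log(\det P_k^X/\det P_k^0)$. By Lemma 1 below, forgetting means exactly that this information tends to zero.

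If a filter forgets along every pattern, then $\delta(P_k^X,P_k^Y)\to0$ uniformly over patterns, by Dini's theorem on the compact space of patterns.

## 3 The Zero–One Law

For a given pattern, let $\mathcal H$ be the Hilbert space of paths $z=(z_k)_{k\ge0}$ in $\mathbb R^n$ with
$$\|z\|^2=|z_0|^2+\sum_k|z_{k+1}-Az_k|^2+\sum_k\gamma_k|Cz_k|^2<\infty .$$
Let $\mathcal H_0$ be the closure of the finitely supported paths. It contains $\ell^2$.

**Theorem 1.** *Let (A1) hold. The filter forgets along a pattern if and only if $\mathcal H_0=\mathcal H$. In particular, forgetting does not depend on $Q$ or $R$, and depends on $C$ only through $\ker C$. Under (A2), it has probability zero or one.*

The criterion is modeled on the comparison of free and wired currents in infinite electrical networks [14, Chapter 9].

### 3.1 Supporting Lemmas

Call a path *admissible* if every $d_l=z_{l+1}-Az_l$ lies in the range of $Q$. Its cost up to time $k\le\infty$ is
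$$J_k(z)=\sum_{l<k}\big(d_l^\top Q^\dagger d_l+\gamma_l z_l^\top C^\top R^{-1}Cz_l\big).$$
We apply the standard least-squares description of the Kalman filter (see, e.g., [7]) to zero measurements. For $X>0$ and $k\ge n$, minimizing over admissible paths gives
$$\min_{z_k=x}\big(z_0^\top X^{-1}z_0+J_k(z)\big)=x^\top(P_k^X)^{-1}x,\tag{1}$$
$$\min_{z_0=v,\ z_k=x}J_k(z)=v^\top W_kv+(x-\Phi_kv)^\top(P_k^0)^{-1}(x-\Phi_kv).\tag{2}$$
Here $W_k\ge0$. The matrix $\Phi_k$ is the ordered product of the invertible matrices $A(I+\gamma_lP_l^0C^\top R^{-1}C)^{-1}$, $l<k$. Put $D_k=\Phi_k^\top(P_k^0)^{-1}\Phi_k$.

**Lemma 1.** *Fix $X>0$. The following are equivalent: the filter forgets; $\delta(P_k^X,P_k^0)\to0$; $D_k\to0$.*

*Proof.* By (2), $v^\top W_kv$ is the least cost from $v$ with a free endpoint, which is nondecreasing in $k$. The least cost with endpoint zero is $v^\top(W_k+D_k)v$, which is nonincreasing. Hence $W_k$ is bounded.

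Combining (1) and (2) gives
$$P_k^X=P_k^0+\Phi_k(X^{-1}+W_k)^{-1}\Phi_k^\top .$$
So $\delta(P_k^X,P_k^0)\to0$ if and only if $\operatorname{Tr}\big((X^{-1}+W_k)^{-1}D_k\big)\to0$, that is, $D_k\to0$. This condition does not involve $X$. Singular priors $Y$ are covered by $P_k^0\le P_k^Y\le P_k^{Y+I}$. $\square$

**Lemma 2.** *Let $\mathcal H^Q$ be the subspace of admissible paths in $\mathcal H$. Then $\mathcal H_0=\mathcal H$ if and only if the finitely supported admissible paths are dense in $\mathcal H^Q$.*

*Proof.* By controllability, choose $K$ with $A+Q^{1/2}K$ nilpotent. For $z\in\mathcal H$, let $d_k^\perp$ be the component of $z_{k+1}-Az_k$ orthogonal to the range of $Q$. Set
$$u_0=0,\qquad u_{k+1}=(A+Q^{1/2}K)u_k+d_k^\perp .$$
Then $\|u\|_{\ell^2}\lesssim\|z\|$, so $u\in\mathcal H_0$. The map $z\mapsto z-u$ is a bounded projection onto $\mathcal H^Q$ that preserves finite support. Both implications follow. $\square$

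**Lemma 3.** *If a sequence of finitely supported paths is bounded in $\mathcal H$ and converges pointwise to $z$, then $z$ lies in its closed linear span. In particular $z\in\mathcal H_0$.*

*Proof.* A subsequence converges weakly. Evaluation at each time is continuous, so the weak limit is $z$. Closed subspaces are weakly closed. $\square$

### 3.2 Proof of Theorem 1

Give $\mathcal H^Q$ the equivalent Hilbert norm $(|z_0|^2+J_\infty(z))^{1/2}$.

Suppose $\mathcal H_0=\mathcal H$, and fix $v$. The free-endpoint minimizers of $J_k$ from $v$ have bounded cost. A subsequence therefore converges pointwise to an admissible $z$ with $z_0=v$ and $J_\infty(z)\le\lim v^\top W_kv$.

By Lemma 2, $z$ is a limit of finitely supported admissible paths. Controllability lets us correct their initial values to $v$ at vanishing cost. Hence $\lim v^\top(W_k+D_k)v\le J_\infty(z)$, and $D_k\to0$.

Conversely, suppose $D_k\to0$. Let $z\in\mathcal H^Q$ be orthogonal to all finitely supported admissible paths. For each $k\ge n$, it then minimizes $|z_0|^2+J_k(z)$ among admissible paths with the same value at time $k$. By (2),
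$$(I+W_k)z_0=\Phi_k^\top(P_k^0)^{-1}(z_k-\Phi_kz_0).\tag{3}$$
Pairing with $z_0$ and using Cauchy–Schwarz gives $|z_0|^4\le(z_0^\top D_kz_0)J_\infty(z)\to0$. So $z_0=0$, and (3) gives $z_k=0$ for $k\ge n$. Thus $z$ is orthogonal to itself, and Lemma 2 yields $\mathcal H_0=\mathcal H$.

Finally, changing finitely many $\gamma_k$ replaces the norm of $\mathcal H$ by an equivalent one. Forgetting is therefore a tail event. $\square$

## 4 Forgetting Conditions

### 4.1 Main Results

#### 4.1.1 General Forgetting Conditions

Write $\mathbb R^n=V_0\oplus V_+$ for the spectral subspaces of $A$ on and outside the unit circle. Call the plant *tame* if $A|_{V_0}$ is diagonalizable over $\mathbb C$ or $C|_{V_0}$ has rank one. This includes the case $V_0=\{0\}$.

**Theorem 2.** *Let (A1) hold.*

1. *The filter forgets along every pattern with $\sum_{k\ge n}1/\operatorname{Tr}P_k=\infty$.*
2. *If the plant is tame and $V_+=\{0\}$, the filter forgets along every pattern.*
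3. *If the plant is tame, $V_+\ne\{0\}$, and (A2)–(A3) hold, the filter forgets with probability one when $\sum p_k=\infty$, and with probability zero otherwise.*

**Remark 1.** By part 1, lower a.s. stability in the sense of [1], namely $\liminf\operatorname{Tr}P_k<\infty$ a.s., implies a.s. forgetting. The converse fails. Take $A=\operatorname{diag}(2,3)$, $C=[1\ 1]$, $Q=I$, and independent arrivals with $p_k=1/(k+1)$. Since $\sum p_k^2<\infty$, the gaps between packets tend to infinity. Each update has rank one, so $\operatorname{Tr}P_k\to\infty$. The filter still forgets, by part 3.

#### 4.1.2 Rotating Jordan Blocks

Identify $\mathbb R^4$ with $\mathbb C^2$. For $0<\theta<1$ put
$$A_\theta(\xi,\zeta)=\lambda\,(\xi+\zeta,\ \zeta),\qquad\lambda=e^{\mathrm i\pi\theta}.$$
Up to similarity, these are all the nondiagonalizable real $4\times4$ matrices with spectrum $\{\lambda,\bar\lambda\}$. They describe the position $\xi$ and velocity $\zeta$ of a planar target seen from a rotating frame.

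**Definition 2.** The real-linear map $C$ is *oblique* if its kernel is a plane spanned by vectors $(\xi_0,0)$ and $(\xi_1,\zeta_1)$ with $\zeta_1/\xi_0$ neither real nor purely imaginary.

An observable example is $C(\xi,\zeta)=(\operatorname{Im}\xi,\ \operatorname{Im}\zeta-\operatorname{Re}\zeta)$. This is one position sensor and one velocity sensor, mounted at $45^\circ$ to each other.

**Definition 3.** An irrational $\theta$ with continued fraction denominators $q_\nu$ is a *Brjuno number* if
$$\sum_\nu\frac{\log q_{\nu+1}}{q_\nu}<\infty .$$

**Theorem 3.** *Let (A1) hold with $A=A_\theta$. The following are equivalent.*

1. *The filter remembers along some pattern.*
2. *There is a pattern such that, for every $p\in(0,1]$, the filter remembers almost surely when each of its packets is kept independently with probability $p$.*
3. *$C$ is oblique and $\theta$ is a Brjuno number.*

*Moreover, any pattern along which the filter remembers has infinitely many packets, and their times $t_j$ satisfy $\sum_j\operatorname{dist}\big((t_{j+1}-t_j)\theta,\mathbb Z\big)^2<\infty$.*

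**Remark 2.** These filters forget when no packet arrives, and also over every i.i.d. channel by Remark 1. The memory is created by the arrival times. Brjuno numbers have full measure, while their complement is residual. For an oblique sensor, permanent memory is thus possible for almost every angle and impossible for a topologically generic one.

### 4.2 Supporting Lemmas

In this subsection $A=A_\theta$. By Theorem 1 we may take $Q$ to be the projection onto $\zeta$. Admissible paths are then $z_k=\lambda^k(f_k,\nabla f_k)$ for a complex sequence $f$, with
$$\|f\|^2=|z_0|^2+\sum_k|\nabla^2f_k|^2+\sum_k\gamma_k|Cz_k|^2 .$$
Call this space $\mathcal D$, and let $\mathcal D_0$ be the closure of the finitely supported sequences. By Theorem 1 and Lemma 2, the filter forgets if and only if $\mathcal D_0=\mathcal D$.

For $k\ge1$, Cauchy–Schwarz gives
$$|\nabla f_k|\lesssim k^{1/2}\|f\|,\qquad|f_k|\lesssim k^{3/2}\|f\|.\tag{4}$$
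We also use the product rules
$$\nabla(\chi f)_k=\chi_{k+1}\nabla f_k+f_k\nabla\chi_k,\qquad\nabla^2(\chi f)_k=\chi_{k+2}\nabla^2f_k+2\nabla\chi_{k+1}\nabla f_k+f_k\nabla^2\chi_k .\tag{5}$$
By (4) and (5), $\nabla^2(\chi^Tf)$ is bounded in $\ell^2$ uniformly in $T$. By Lemma 3, $f\in\mathcal D_0$ whenever the output part of $\|\chi^Tf\|^2$ is bounded too. In particular, the filter forgets if only finitely many packets arrive.

**Lemma 4.** *Suppose that $C$ is oblique, or that the filter remembers along some pattern. After a change of coordinates commuting with $A$, either $\ker C=\mathbb R\times e^{\mathrm i\phi}\mathbb R$ with $0<\phi<\pi$, or $\ker C=\mathbb R\times\{0\}$. In the second case put $\phi=\pi/2$. Then $C$ is oblique if and only if $\kappa:=\cot\phi\ne0$.*

*Proof.* Suppose $\ker C$ contains no nonzero vector $(\xi,0)$. Then $C$ is not oblique, and $|f_k|\lesssim|\nabla f_k|+|Cz_k|$. The state of $\chi^Tf$ differs from $\chi^T_kz_k$ by $\lambda^k(0,f_{k+1}\nabla\chi^T_k)$. The output cost of this difference is at most a constant times
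$$T^{-2}\sum_{k\le2T}\gamma_k\big(|\nabla f_k|^2+|Cz_k|^2\big),$$
which is bounded by (4). So the filter always forgets, and this case is excluded.

Multiplying by a complex scalar, we may therefore assume $(1,0)\in\ker C$. The plane $\{\zeta=0\}$ is invariant, so observability gives $(\mathrm i,0)\notin\ker C$. Hence $\operatorname{Im}(\xi+\alpha\zeta)$ vanishes on $\ker C$ for some $\alpha\in\mathbb C$. Replacing $\xi$ by $\xi+\alpha\zeta$ gives $\ker C=\mathbb R\times N$ for a real subspace $N\subset\mathbb C$.

If $N=\mathbb C$, then $C$ has rank one and the filter always forgets by Theorem 2, whose proof does not use this subsection. If $N=\mathbb R$, we may take the outputs to be $\operatorname{Im}(\lambda^kf_k)$ and $\operatorname{Im}(\lambda^k\nabla f_k)$. By (5), the outputs of $\chi^Tf$ are bounded combinations of these, so again the filter always forgets. Neither case is oblique. The remaining cases are those listed, and the last assertion follows from Definition 2. $\square$

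From now on $C$ has this form, and packets arrive at times $t_1<t_2<\cdots$. Put $G_j=t_{j+1}-t_j$, and define $\Delta_j\in(-\pi/2,\pi/2]$ by $\lambda^{G_j}=\pm e^{-\mathrm i\Delta_j}$. Thus $|\Delta_j|=\pi\operatorname{dist}(G_j\theta,\mathbb Z)$. For $f\in\mathcal D$ define
$$r_j=\operatorname{Re}(\lambda^{t_j}f_{t_j}),\qquad s_j=\operatorname{Re}(e^{-\mathrm i\phi}\lambda^{t_j}\nabla f_{t_j}),\qquad M_j=|r_j|+G_j|s_j|,$$
$$h_j^2=\sum_{t_j\le k<t_{j+1}}|\nabla^2f_k|^2+|Cz_{t_j}|^2+|Cz_{t_{j+1}}|^2,\qquad E_j=G_j^{3/2}h_j .$$
Note that $\sum h_j^2\le2\|f\|^2$.

**Lemma 5.** *With constants depending only on the plant,*
$$r_j\sin\Delta_j=G_js_j\sin(\phi-\Delta_j)+O(E_j),\tag{6}$$
$$\pm r_{j+1}\sin(\phi-\Delta_j)=r_j\sin\phi+O(E_j),\tag{7}$$
$$M_j\Delta_j^2\lesssim E_j .\tag{8}$$
*Also $|f_k|+G_j|\nabla f_k|\lesssim M_j+E_j$ for $t_j\le k\le t_{j+1}$.*

*Proof.* For such $k$, Cauchy–Schwarz gives
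$$G_j|\nabla f_k-\nabla f_{t_j}|\le E_j,\qquad|f_k-f_{t_j}-(k-t_j)\nabla f_{t_j}|\le E_j .$$
Since $\ker C\subset\mathbb R\times e^{\mathrm i\phi}\mathbb R$, we have $z_{t_l}=(r_l,e^{\mathrm i\phi}s_l)+O(h_j)$ for $l=j,j+1$. This proves the last claim. Taking $k=t_{j+1}$ also gives
$$\pm e^{\mathrm i\Delta_j}r_{j+1}=r_j+e^{\mathrm i\phi}G_js_j+O(E_j),\qquad\pm e^{\mathrm i\Delta_j}G_js_{j+1}=G_js_j+O(E_j).$$
Multiply the first relation by $e^{-\mathrm i\Delta_j}$, or by $e^{-\mathrm i\phi}$, and take imaginary parts. This gives (6) and (7). The second relation likewise gives $G_js_j\sin\Delta_j=O(E_j)$. Together with (6), this yields $r_j\sin^2\Delta_j=O(E_j)$, and (8) follows. $\square$

**Lemma 6.** *If $f\in\mathcal D\setminus\mathcal D_0$, then $M_j\to\infty$ and the sum of $G_j^3/M_j^2$ over large $j$ is finite.*

*Proof.* If $M_j$ were bounded along a subsequence, the truncations $f_k1_{\{k\le t_j+1\}}$ would be bounded in $\mathcal D$ along it. Lemma 3 excludes this, so $M_j\to\infty$. When $G_j=1$, (8) gives $M_j\lesssim h_j$. Hence $G_j\ge2$ for large $j$.

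Put $\tau_j=G_j^3/M_j^2$, and suppose $\sum\tau_j=\infty$. Choose a finite block of indices, arbitrarily far out, on which $S=\sum\tau_j\ge1$. Let $\alpha_j=\tau_j/S$ on the block and $\alpha_j=0$ elsewhere. Summing over the block, define
$$\chi_k=1-\sum_j\alpha_j\,\psi\Big(\frac{k-t_j-1}{G_j-1}\Big).$$
Since $\nabla\chi=0$ at packet times, multiplication by $\chi$ increases no output term. For $t_j\le k<t_{j+1}$ we have $|\nabla\chi_{k+1}|\lesssim\alpha_j/G_j$ and $|\nabla^2\chi_k|\lesssim\alpha_j/G_j^2$. By (5) and Lemma 5,
$$\|\chi f\|^2\lesssim\|f\|^2+\sum_j\alpha_j^2(\tau_j^{-1}+h_j^2)\lesssim\|f\|^2+1 .$$
Letting the block move to infinity, Lemma 3 gives $f\in\mathcal D_0$, a contradiction. $\square$

### 4.3 Proofs of Statements

#### 4.3.1 Proof of Theorem 2

*Part 1.* The hypothesis does not depend on the prior, since the Riemannian distance is bounded. For $z\in\mathcal H^Q$, (1) gives $|z_k|^2\lesssim\operatorname{Tr}P_k$.

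Choose a finite block, arbitrarily far out, on which $S=\sum1/\operatorname{Tr}P_{k+1}\ge1$. Let $\chi$ decrease from $1$ to $0$ across it, with $\nabla\chi_k=-1/(S\operatorname{Tr}P_{k+1})$. Since
$$\chi_{k+1}z_{k+1}-A\chi_kz_k=\chi_k(z_{k+1}-Az_k)+z_{k+1}\nabla\chi_k,$$
we get $\|\chi z\|^2\lesssim\|z\|^2+1/S$. So $z\in\mathcal H_0$ by Lemma 3. The proof of Lemma 2 shows that $\mathcal H=\mathcal H^Q+\ell^2$, and Theorem 1 applies.

*Part 2.* If $A$ is diagonalizable, then $\operatorname{Tr}P_k=O(k)$ and part 1 applies. Otherwise we may take $C$ to be a single row.

Let $z\in\mathcal H$ and $y=Cz$, and let $\sigma$ be the forward shift. Decompose $z=\sum_\mu z^\mu$ along the complex generalized eigenspaces. If the space of $\mu$ has dimension $d$, then $(\sigma-\mu)^dz^\mu\in\ell^2$. So $u_k=\mu^{-k}Cz_k^\mu$ satisfies $\nabla^du\in\ell^2$, and $|\nabla^lu_k|\lesssim k^{d-l-1/2}$ for $l<d$.

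By the Leibniz rule, $\nabla^d(\chi^Tu)$ is bounded in $\ell^2$ uniformly in $T$. Hence so is $c(\sigma)(\chi^Ty)$, where $c$ is the characteristic polynomial of $A$.

Let $\mathcal O$ be the observability matrix, and put $(\mathcal Ly)_k=\mathcal O^{-1}(y_k,\dots,y_{k+n-1})^\top$. For any scalar sequence $y$,
$$C\mathcal Ly=y,\qquad(\sigma-A)\mathcal Ly=\mathcal O^{-1}(0,\dots,0,c(\sigma)y)^\top .$$
Thus $\mathcal L(\chi^Ty)$ is bounded in $\mathcal H$, and $\mathcal Ly\in\mathcal H_0$ by Lemma 3. Since $z-\mathcal LCz\in\ell^2$, we obtain $z\in\mathcal H_0$.

*Part 3.* For $z\in\mathcal H$ write $z=z^0+z^+$ along $V_0\oplus V_+$, and let $d_l=z^+_{l+1}-Az^+_l$. Then
$$z_k^+=A^kv(z)-\sum_{l\ge k}A^{k-l-1}d_l,\qquad v(z)=z_0^++\sum_{l\ge0}A^{-l-1}d_l .$$
So $z^+_k-A^kv(z)$ is square summable. The map $z\mapsto v(z)$ is continuous and vanishes on $\mathcal H_0$.

If $\sum p_k<\infty$, almost surely finitely many packets arrive. For $0\ne v\in V_+$, the path $A^kv$ then lies in $\mathcal H\setminus\mathcal H_0$.

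Suppose $\sum p_k=\infty$, and define
$$V(\gamma)=\Big\{v\in V_+:\ \sum_{k\ge1}\gamma_kk^{-2n-2}|CA^kv|^2<\infty\Big\}.$$
This subspace is the range of $\lim_m(I+\Gamma_m)^{-1}$, where $\Gamma_m$ is the matrix of the $m$th partial sum, so it is measurable. It is unaffected by finitely many $\gamma_k$. Hence it is almost surely equal to a deterministic subspace.

Fix $0\ne v\in V_+$. Observability gives $\max_{0\le l<n}|CA^{k+l}v|\gtrsim|A^kv|$. So $|CA^kv|$ grows exponentially along a set that meets every block of $n$ consecutive integers. By (A3), $\sum p_k$ diverges over that set, and therefore $v\notin V(\gamma)$ almost surely. The deterministic subspace is thus $\{0\}$.

For every $z\in\mathcal H$ we have $|z_k^0|\lesssim k^n$, and $\gamma_kCz_k$ is bounded. So $v(z)\in V(\gamma)=\{0\}$, and $z^+\in\ell^2$. It follows that $z^0$ has finite energy for the subsystem on $V_0$. Part 2 and Theorem 1 give $z^0\in\mathcal H_0$, hence $z\in\mathcal H_0$. $\square$

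#### 4.3.2 Proof of Theorem 3: Necessity

Clearly 2 implies 1. We prove that 1 implies 3, together with the last assertion. Recall that the convergents satisfy $|\theta-a_\nu/q_\nu|\le1/(q_\nu q_{\nu+1})$, and that $q_\nu$ grows at least exponentially.

Let $f\in\mathcal D\setminus\mathcal D_0$. As noted after (5), the pattern has infinitely many packets. Lemma 6 and Cauchy–Schwarz give $\sum E_j/M_j<\infty$ over large $j$. By (8),
$$\sum_j\Delta_j^2<\infty ,\tag{9}$$
which is the last assertion.

Now (6) gives $G_js_j=o(M_j)$, so $|r_j|/M_j\to1$. By (7),
$$\log|r_{j+1}/r_j|=\kappa\Delta_j+O(\Delta_j^2+E_j/M_j).$$
The errors are summable. Hence, for large $j_0<j_1$,
$$\log|r_{j_1}/r_{j_0}|\le|\kappa|\sum_{j_0\le j<j_1}|\Delta_j|+O(1).\tag{10}$$

We next show that $r_j$ must grow. Lemma 6 and (4) give $G_j^3=o(r_j^2)=o(t_j^3)$. For large $T$, the gaps with $T/2\le t_j\le T$ therefore have total length at least $T/4$. Their sum $\sum G_j/r_j^2$ is at most $1/4$, by Lemma 6. Consequently
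$$r_j^2\ge T\quad\text{for some $j$ with }T/2\le t_j\le T .\tag{11}$$
By (10) and (11), $\kappa\ne0$, so $C$ is oblique. Also $\theta$ is irrational, since otherwise (9) would force $\Delta_j=0$ eventually.

Let $q=q_\nu$ be large, and suppose that $q'=q_{\nu+1}\ge q^4$. Let $j_0$ be the first index with $t_{j_0}\ge q$, so that $t_{j_0}\le2q$. Take $j_1$ from (11) with $T=q'/2$. By (4) and (10),
$$|\kappa|\sum_{j_0\le j<j_1}|\Delta_j|\ge\tfrac12\log q'-\tfrac32\log q-O(1)\ge\tfrac18\log q'-O(1).$$
These gaps have total length at most $q'/2$. Those divisible by $q$ satisfy $|\Delta_j|\le\pi G_j/(qq')$, so together they contribute at most $\pi/(2q)$ to the sum. Every other gap satisfies
$$|\Delta_j|\ge\pi\Big(\frac1q-\frac{G_j}{qq'}\Big)\ge\frac\pi{2q}.$$
It follows that
$$\sum_{q_\nu\le t_j<q_{\nu+1}}\Delta_j^2\gtrsim\frac{\log q_{\nu+1}}{q_\nu}.$$
These ranges are disjoint. By (9), the Brjuno series converges over the indices with $q_{\nu+1}\ge q_\nu^4$. The remaining terms are at most $4(\log q_\nu)/q_\nu$, which is summable. So $\theta$ is a Brjuno number. $\square$

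#### 4.3.3 Proof of Theorem 3: Sufficiency

We prove that 3 implies 2. Assume that $\kappa\ne0$ and that $\theta$ is a Brjuno number. We build a logarithmic spiral of finite energy, and deliver packets only at times when the sensor can hardly see it. These packets then prevent the spiral from being cut off.

*Step 1: the number of packets at each scale.* Let $T$ range over $2,4,8,\dots$. Given $T$, let $a/q=a_\nu/q_\nu$ be the convergent with $q_\nu\le\sqrt T<q_{\nu+1}$. Put $\beta=\theta-a/q$, so that $q|\beta|\le T^{-1/2}$.

Call $T$ *tangent* if $1/4\le\pi|\kappa\beta|T\le4$, and define
$$K_T=\begin{cases}\sqrt q&\text{if $T$ is tangent},\\ \min(q,T^{1/4})&\text{otherwise}.\end{cases}$$
Then $K_T\le T^{1/4}$ and $K_T\to\infty$. Each $\nu$ serves at most $2\log_2q_{\nu+1}$ scales, of which at most five are tangent. The Brjuno condition gives
$$\sum_T\frac1{K_T}\le\sum_TT^{-1/4}+\sum_\nu\Big(\frac{2\log_2q_{\nu+1}}{q_\nu}+\frac5{\sqrt{q_\nu}}\Big)<\infty .\tag{12}$$

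*Step 2: the spiral.* Put
$$\eta(s)=\sum_TK_T^{-1}\operatorname{sech}\frac{s-\log T}4,\qquad\rho(t)=t^{3/2}\eta(\log t)^{1/2},\qquad U=\kappa^{-1}\log\rho .$$
Since $|\eta'|\le\eta/4$ and $|\eta''|\le\eta/16$, for $t\ge1$ we have
$$1\le\kappa tU'(t)\le2,\qquad-2\le\kappa t^2U''(t)\le-1 .\tag{13}$$
In particular $\rho$ is increasing and $\rho(2t)\le4\rho(t)$. The definition of $\eta$ and (12) give
$$\rho(T)^2\ge T^3/K_T,\qquad\sum_T\rho(T)^2/T^3<\infty .\tag{14}$$

Let $F=\rho e^{\mathrm iU}=e^{(\kappa+\mathrm i)U}$, and set $F(0)=0$. Then $F'/F\in e^{\mathrm i\phi}\mathbb R$, $|F'|\lesssim\rho/t$ and $|F''|\lesssim\rho/t^2$. By (14), $\nabla^2F\in\ell^2$.

*Step 3: the packets.* Fix a large constant $L$. For each large $T$, divide $[T,2T]$ into $\lfloor K_T/L\rfloor$ equal cells. Their length $\ell_T$ lies between $LT/K_T$ and $2LT/K_T$. Consider
$$\Psi(t)=q\big(\beta t+U(t)/\pi\big).$$
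If $T$ is not tangent, (13) gives $|\Psi'|\gtrsim q/T$ on $[T,2T]$. The oscillation of $\Psi$ on the middle fifth of a cell is then $\gtrsim qL/K_T\ge L$. If $T$ is tangent, we use $|\Psi''|\gtrsim q/T^2$, and the oscillation is $\gtrsim qL^2/K_T^2=L^2$.

These constants depend only on $\kappa$. For $L$ large, the middle fifth of each cell therefore contains a real $t^*$ with $\Psi(t^*)\in\mathbb Z$.

Choose an integer $t\in[t^*,t^*+q)$ with $at\equiv-\Psi(t^*)\pmod q$. It lies in the middle third of the cell, since $q\le\sqrt T=o(\ell_T)$. Modulo one,
$$\theta t+\frac{U(t)}\pi=\frac{at+\Psi(t)}q\equiv\frac{\Psi(t)-\Psi(t^*)}q=O\big(q|\beta|+q/T\big)=O(T^{-1/2}).$$
Deliver one packet at this time in each cell, and no others. The packet times satisfy
$$\lambda^{t_j}e^{\mathrm iU(t_j)}=\pm e^{\mathrm i\varepsilon_j},\qquad|\varepsilon_j|\lesssim t_j^{-1/2}.\tag{15}$$

*Step 4: an invisible path.* Let $\omega$ be smooth, equal to $1$ on $[-\frac18,\frac18]$, and supported in $[-\frac14,\frac14]$. In the cell of $t_j$, add to $F(k)$ the correction
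$$\big(b_0+b_1(k-t_j)\big)\,\omega\big((k-t_j)/\ell_T\big).$$
Choose $b_0,b_1\in\mathbb C$ so that the resulting sequence $f^*$ satisfies
$$f^*_{t_j}=e^{-\mathrm i\varepsilon_j}F(t_j),\qquad\nabla f^*_{t_j}=e^{-\mathrm i\varepsilon_j}F'(t_j).$$
By (15), its state lies in $\ker C$ at every packet time, and $|r_j|=\rho(t_j)$.

We have $|b_0|\lesssim\rho(T)T^{-1/2}$ and $|b_1|\lesssim\rho(T)T^{-3/2}$. The squared second differences of one correction therefore sum to $O(\rho(T)^2T^{-1}\ell_T^{-3})$. The corrections lie in disjoint cells, so their total at scale $T$ is at most a constant times
$$\frac{\rho(T)^2}{T^3}\cdot\frac{K_T^4}T\le\frac{\rho(T)^2}{T^3}.$$
By (14), $f^*\in\mathcal D$.

*Step 5: the path cannot be cut off.* Put
$$\tilde\Delta_j=U(t_{j+1})-U(t_j)+\varepsilon_j-\varepsilon_{j+1}.$$
By (15), $\tilde\Delta_j\equiv\Delta_j\pmod\pi$. Let $T$ and $T'\in\{T,2T\}$ be the scales of $t_j$ and $t_{j+1}$. Since $G_j\le\ell_T+\ell_{T'}$, (13)–(15) show that both $\tilde\Delta_j^2$ and $G_j^3/\rho(t_{j+1})^2$ are $O(K_T^{-2}+K_{T'}^{-2})$. Each scale has at most $K_T$ packets, so (12) gives
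$$\sum_j\tilde\Delta_j^2<\infty,\qquad\sum_j\frac{G_j^3}{\rho(t_{j+1})^2}<\infty .\tag{16}$$

Choose $j_*$ beyond which $\Delta_j=\tilde\Delta_j$ and $|\Delta_j|<\frac12\min(\phi,\pi-\phi)$. Define
$$\Lambda_j=\prod_{j_*\le l<j}\frac{\sin\phi}{\sin(\phi-\Delta_l)}.$$
The logarithm of the $l$th factor is $\kappa\Delta_l+O(\Delta_l^2)$. The linear terms telescope and the errors are summable. Hence $\Lambda_j\asymp e^{\kappa U(t_j)}=\rho(t_j)$.

For any $f\in\mathcal D$, (7) gives
$$\frac{|r_{j+1}|}{\Lambda_{j+1}}\le\frac{|r_j|}{\Lambda_j}+O\Big(\frac{G_j^{3/2}h_j}{\rho(t_{j+1})}\Big).$$
By (16) and Cauchy–Schwarz, $\sup_{j\ge j_*}|r_j|/\rho(t_j)\lesssim\|f\|$, with a constant independent of $f$.

The seminorm $\limsup_j|r_j|/\rho(t_j)$ is therefore continuous on $\mathcal D$. It vanishes on finitely supported sequences and equals $1$ at $f^*$. So $f^*\notin\mathcal D_0$, and the filter remembers.

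*Step 6: random erasures.* Keep each packet independently with probability $p>0$. The sequence $f^*$ remains invisible, and (15) still holds. To repeat Step 5, it suffices to check (16) for the new pattern.

Each new gap is a union of old gaps, and both $G$ and $\tilde\Delta$ add under such unions. Let $m_j$ be the number of old gaps in the new gap containing the $j$th old one, with $m_j=0$ before the first kept packet. Then $\sup_j\mathbb E\,m_j^2<\infty$.

By Hölder's inequality and the monotonicity of $\rho$, the new sums are at most
$$\sum_jm_j\tilde\Delta_j^2\qquad\text{and}\qquad\sum_j\frac{m_j^2G_j^3}{\rho(t_{j+1})^2}.$$
Both have finite expectation, so the filter remembers almost surely. $\square$

## 5 Conclusions

The bounded influence of the prior that underlies the zero–one laws of [1] need not fade. For tame plants of spectral radius one, it fades along every pattern. For exponentially unstable tame plants under (A2)–(A3), it fades almost surely exactly when $\sum p_k=\infty$. For the four-dimensional rotating Jordan block, packets can preserve it forever exactly when the sensor is oblique and $\theta$ is a Brjuno number.

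We have not classified the other plants with Jordan blocks on the unit circle. We also do not know whether tameness can be removed from part 3 of Theorem 2.
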